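# Edelstein's theorem on noncompact convex sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a uniformly convex and uniformly smooth norm on $\ell^2$, arbitrarily close to the Hilbert norm, with the following property. On every closed convex subset of the positive cone, the even iterates of every nonexpansive self-mapping with a fixed point converge in norm. Consequently, Edelstein's theorem holds on every bounded closed convex subset of the cone, compact or not. We also exhibit a noncompact convex subset of $L^4$, with its usual norm, on which Edelstein's theorem holds. For the Hilbert norm of $\ell^2$, in contrast, the theorem holds on a bounded closed convex set only if the set is compact.

**MSC:** 47H09; 47H10; 47J26; 46B03

**Keywords:** contractive mapping; nonexpansive mapping; strong convergence; demicompactness; renorming; inverse strongly monotone operator

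## 1 Introduction

This paper concerns the role of compactness in the convergence of successive approximations. Let $C$ be a nonempty subset of a real Banach space. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$, and *contractive* if the inequality is strict whenever $x\ne y$.

**Theorem 1.1** (Edelstein [1]) *If $C$ is compact, then every contractive $T:C\to C$ has a unique fixed point, and every orbit of $T$ converges to it in norm.*

Iemoto [2] applied this theorem to the variational inequality
$$\text{find } v\in C \text{ such that } \langle y-v,Av\rangle\ge0\text{ for all } y\in C \tag{1}$$
in a Hilbert space, where $A$ is $\beta$-inverse strongly monotone. This condition says exactly that $I-2\beta A$ is nonexpansive.

**Theorem 1.2** ([2]) *Let $C$ be closed and convex, let $A$ be injective and $\beta$-inverse strongly monotone, and let $v$ solve (1). If $0<a<2\beta$, $u_1\in C$ and $u_{n+1}=P_C(I-aA)u_n$, then $Au_n\to Av$. If in addition $C$ is compact or $A^{-1}$ is continuous, then $u_n\to v$.*

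Similar hypotheses occur throughout the subject. Mann iterates converge in norm when the domain is compact [3] or, in Hilbert space, when the mapping is demicompact [4]. Otherwise they may converge only weakly [5], and so may the Cesàro means of a firmly nonexpansive mapping [6]. For contractive mappings that have a fixed point, Nadler [7] relaxed compactness to local compactness and connectedness, which adds no bounded closed convex sets. For the existence of fixed points, compactness is known to be necessary in the following sense.

**Theorem 1.3** (Lin and Sternfeld [8], extending Klee [9]) *A nonempty closed convex subset of a Banach space is compact if and only if each of its Lipschitz self-mappings has a fixed point.*

Say that a nonempty bounded closed convex set has the *Edelstein property* if the conclusion of Theorem 1.1 holds on it. We ask whether such a set must be compact. For the Hilbert norm of $\ell^2$ the answer is yes (Theorem 4.4). Our main result, Theorem 4.2, shows that an arbitrarily small change of norm reverses this answer. In the new norm, let $C$ be any closed convex subset of the positive cone and let $T:C\to C$ be nonexpansive with a fixed point. Then:

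- $\{T^{2n}x\}$ converges in norm for every $x\in C$;
- unless $T=I$, every bounded sequence with $u_n-Tu_n\to0$ is relatively compact.

Thus the compactness conditions usually imposed on the mapping hold automatically. We know of no earlier noncompact set with the Edelstein property. Theorem 4.3 gives another one in $L^4$, without renorming.

Our approach uses two perturbations of the norm. The first makes the norm mildly singular along a sequence of hyperplanes. This forces the even iterates to converge weakly, and it forces a nonexpansive mapping with a fixed point set of dimension at least three to be the identity. The second makes the duality mapping send positive weakly null sequences to sequences that are not weakly null. A positive orbit that converges only weakly then produces many fixed points, which the first perturbation forbids.

Several of these ideas have precedents. Singularities of $|t|^r$ identify isometries in Rudin's work [10], and Bellenot [11] constructed norms with trivial isometry groups. Our passage from retractions to tangent cones follows the idea of Lindenstrauss [12]. Rigidity of fixed point sets and of norm-one projections in finite dimensions is studied in [13, 14], and rigidity of mappings with locally compact displacement in [15]. The weak discontinuity of the duality mapping of $L^p$, $p\ne2$, goes back to Opial [16], where it is an obstacle to convergence proofs. Lin [17] used renorming to obtain the existence of fixed points in $\ell^1$.

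## 2 Preliminaries

All spaces are real and all convex sets are nonempty. We write $\rightharpoonup$ for weak convergence and $\operatorname{Fix}(T)$ for the fixed point set of $T$. The dimension of a convex set is that of its affine hull, and a *plane* is a two-dimensional linear subspace.

On $\ell^2$, indexed by $k\ge0$, the usual inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. We write $P_F$ for the metric projection in this norm and $\ell^2_+$ for the cone of nonnegative sequences.

**Lemma 2.1** (Browder [18, 19]; Bruck [20, 21]) *Let $D$ be a bounded closed convex subset of a uniformly convex Banach space $X$.*

(i) *The fixed point set of a nonexpansive $T:D\to D$ is nonempty, closed and convex.*

(ii) *If $T:D\to X$ is nonexpansive, $x_n\in D$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(iii) *There is an increasing homeomorphism $\gamma$ of $[0,\infty)$ such that, for every nonexpansive $T:D\to X$ and every finite convex combination of points $x_i\in D$,*
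$$\gamma\Big(\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big).$$

(iv) *Let $T:D\to D$ be nonexpansive and put $\sigma_N=\frac1N\sum_{m=0}^{N-1}T^m$. Then $\|T\sigma_Nx-\sigma_Nx\|\to0$ uniformly in $x\in D$.*

(v) *If moreover the norm is Fréchet differentiable, then for each $x\in D$ there is $w\in\operatorname{Fix}(T)$ such that $\sigma_NT^nx\rightharpoonup w$ as $N\to\infty$, uniformly in $n$.*

For a nonexpansive mapping with a fixed point on an unbounded set, we apply this lemma to the intersection of the set with a large closed ball centered at the fixed point.

The next lemma is a form of the Jacobs–de Leeuw–Glicksberg decomposition.

**Lemma 2.2** ([22, Section 2.4]) *Let $U$ be a linear operator of norm at most one on a reflexive space $Z$, and let $\xi\in Z$. There is $\zeta\in\overline{\operatorname{conv}}\{U^k\xi:k\ge0\}$ such that $\inf_{m\ge1}\|U^m\zeta-\zeta\|=0$ and*
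$$\frac1N\sum_{k=0}^{N-1}\big|f\big(U^k(\xi-\zeta)\big)\big|\to0\qquad(f\in Z^*).$$

Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. The ultrapower $X_{\mathcal U}$ consists of the classes $[x_n]$ of bounded sequences, with norm $\lim_{\mathcal U}\|x_n\|$. For reflexive $X$, let $W[x_n]$ be the weak limit of $x_n$ along $\mathcal U$. Then $W:X_{\mathcal U}\to X$ is a bounded linear operator.

**Lemma 2.3** *Let $C$ be a closed convex subset of a uniformly convex Banach space $X$, and let $T:C\to C$ be nonexpansive with $T0=0$. For $x\in C$ put $\xi_k=[T^{n+k}x]_n$, $k\ge0$. Then there is a linear isometry $U$ of $Z=\overline{\operatorname{span}}\{\xi_k\}$ into itself with $U\xi_k=\xi_{k+1}$. Moreover, if $z_n=\sum_k\lambda_kT^{n+k}x$ is a finite convex combination with fixed weights, then $U^m[z_n]=[T^mz_n]$.*

*Proof* Write $x_n=T^nx$. Let $z_n=\sum_{k\le K}\lambda_kx_{n+k}$, where $\lambda_k\ge0$ and $\sum\lambda_k\le1$. The mutual distances of $0,x_n,\dots,x_{n+K}$ are nonincreasing in $n$, so they converge. Lemma 2.1(iii), applied to $T^m$, gives
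$$\sup_{m\ge0}\|T^mz_n-z_{n+m}\|\to0\qquad(n\to\infty).\tag{2}$$
If $\{z_n'\}$ is another such sequence, it follows that
$$\limsup_m\|z_m-z_m'\|\le\|z_n-z_n'\|+o(1).$$
Hence $\|z_n-z_n'\|$ converges. Every finite linear combination $\sum a_kx_{n+k}$ is a multiple of such a difference. Therefore $\|\sum a_k\xi_k\|=\|\sum a_k\xi_{k+1}\|$, which defines $U$. The last assertion follows from (2). □

## 3 Two perturbations of a norm

The first perturbation works in some generality. Let $(X,\|\cdot\|_0)$ be a separable uniformly convex Banach space whose modulus of smoothness has power type $p\in(1,2]$. This means that, for some $c>0$,
$$\|x+y\|_0+\|x-y\|_0\le2+c\|y\|_0^p\qquad\text{whenever }\|x\|_0=1.\tag{3}$$
Choose functionals $e_0^*,e_1^*,\dots$ of norm at most one that separate the points of $X$, and put
$$\hat x(t)=\sum_{k\ge0}e_k^*(x)t^k\quad(|t|<1),\qquad f_j(x)=\hat x(2^{-j})\quad(j\ge1).$$
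Fix $r\in(1,p)$ and $\delta>0$, and define
$$\|x\|^r=\|x\|_0^r+\sum_{j\ge1}\mu_j|f_j(x)|^r,\qquad \mu_j=\delta\,2^{-j^3}.\tag{4}$$
Since $|f_j(x)|\le2\|x\|_0$, we have $\|x\|_0^r\le\|x\|^r\le(1+4\delta)\|x\|_0^r$. The new space embeds isometrically in $(X,\|\cdot\|_0)\oplus_r\ell^r$, so it is uniformly convex and uniformly smooth.

**Lemma 3.1**

(i) *If $v\ne0$, then $f_j(v)\ne0$ for large $j$ and $\log|f_j(v)|=O(j)$. In particular, a vector annihilated by infinitely many $f_j$ is zero.*

(ii) *Let $u,v$ be linearly independent. For all large $j$, the number $s_j=-f_j(u)/f_j(v)$ is defined, and $i=j$ is the only index for which $f_i(v)\ne0$ and $f_i(u+s_jv)=0$.*

*Proof* For (i), note that $\hat v(t)\sim bt^m$ as $t\to0$, for some $b\neq0$ and $m\ge0$.

In (ii), the function $\hat u/\hat v$ is meromorphic and nonconstant near $0$. Its derivative has no zero or pole on some interval $(0,t_0)$, so it is strictly monotone there. Thus the $s_j$ are eventually distinct, and only finitely many of them can coincide with one of the finitely many earlier values. □

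**Lemma 3.2** *Give $X$ the norm (4). Let $Z$ be a subspace of $X_{\mathcal U}$ and let $U:Z\to Z$ be a linear isometry. Then $WU=W$ on $Z$, or $WU=-W$ on $Z$.*

*Proof* For $u,v\in X$ and $s\in\mathbb R$, put
$$\Sigma_{u,v}(s)=\sum_{j:\,f_j(u+sv)=0}\mu_j|f_j(v)|^r .$$
We first show that, for linearly independent $x,y\in X_{\mathcal U}$,
$$\lim_{h\downarrow0}\frac{\|x+(s+h)y\|^r+\|x+(s-h)y\|^r-2\|x+sy\|^r}{2h^r}=\Sigma_{Wx,Wy}(s).\tag{5}$$
The series in (4) converges uniformly on bounded sets, so (4) holds in $X_{\mathcal U}$ with $f_jW$ in place of $f_j$. Inequality (3) also holds there. As $x+sy\ne0$, the term $\|\cdot\|_0^r$ contributes $O(h^p)=o(h^r)$ to the numerator. For the other terms we use dominated convergence and the inequality
$$0\le|a+b|^r+|a-b|^r-2|a|^r\le2|b|^r.$$
This proves (5). Since $U$ is an isometry, we obtain
$$\Sigma_{Wx,Wy}=\Sigma_{WUx,WUy}\qquad\text{for independent }x,y\in Z.\tag{6}$$

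The lemma is trivial if $\dim Z\le1$ or $W(Z)=\{0\}$. Two cases remain.

(a) *Suppose that $\dim W(Z)\ge2$.* Take $y\in Z$ with $v=Wy\ne0$, and choose $x\in Z$ so that $u=Wx$ and $v$ are independent. Put $u'=WUx$ and $v'=WUy$.

By Lemma 3.1(ii), $\Sigma_{u,v}(s_j)=\mu_j|f_j(v)|^r>0$ for all large $j$, and $\Sigma_{u,v}$ is nonzero at only finitely many other points. If $u',v'$ were dependent, $\Sigma_{u',v'}$ would be nonzero at no more than one point. So they are independent by (6), and $\Sigma_{u',v'}$ has a description of the same kind. Hence there are indices $i=i(j)\to\infty$ with
$$\mu_j|f_j(v)|^r=\mu_i|f_i(v')|^r .$$
Taking logarithms gives $|j^3-i^3|=O(i+j)$. If $i\ne j$, the left side is at least $i^2+ij+j^2$. Thus $i=j$ for large $j$, and Lemma 3.1(i) yields $v'=\pm v$.

We have shown that $Z$ is covered by the kernels of $W$, $WU-W$ and $WU+W$. A real vector space is not a finite union of proper subspaces, so the assertion follows.

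(b) *Suppose that $\dim W(Z)=1$ and $\dim Z\ge2$.* Write $Wz=\ell(z)e$ on $Z$, with $e\ne0$, and take a nonzero $x\in\ker\ell$. If $\ell(y)\ne0$, then (6) at $s=0$ gives
$$\sum_j\mu_j|f_j(Wy)|^r\le\sum_j\mu_j|f_j(WUy)|^r.$$
So $|\ell(y)|\le|\ell(Uy)|$ for every $y\in Z$. It follows that $\ell U=\lambda\ell$ with $|\lambda|\ge1$. The functionals $\ell U^n=\lambda^n\ell$ are uniformly bounded, so $\lambda=\pm1$. □

The second perturbation supplies a particular norm $\|\cdot\|_0$ on $\ell^2$. For $x\ne0$ and $t\in[-1,1]$, put
$$\tau(x)=\frac{\sum_kx_k|x_k|}{|x|^2},\qquad g(t)=\big((t/2)^{2k+1}\big)_{k\ge0},\qquad\psi(x)=|x|\,\big\langle g(\tau(x)),x\big\rangle ,$$
and let $\psi(0)=0$. Since $\tau$ and $g$ are odd, $\psi(\lambda x)=\lambda^2\psi(x)$ for all real $\lambda$. Also $|\psi(x)|\le|x|^2$.

The function $\sum_kx_k|x_k|$ has the Lipschitz gradient $2(|x_k|)_k$. Hence $\tau$ and $\nabla\tau$ are bounded and Lipschitz on the unit sphere. The same is then true of
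$$\nabla\psi(x)=|x|\,g(\tau(x))+\big\langle g(\tau(x)),x\big\rangle\frac{x}{|x|}+\big\langle g'(\tau(x)),x\big\rangle\,|x|\,\nabla\tau(x).\tag{7}$$
By homogeneity, $\nabla\psi$ is Lipschitz on all of $\ell^2$. So for small $\eta>0$ the function
$$q(x)=|x|^2+2\eta\psi(x)$$
is even, homogeneous of degree two and strongly convex, and it has a Lipschitz gradient. Therefore $\|\cdot\|_0=q^{1/2}$ is an equivalent uniformly convex norm satisfying (3) with $p=2$.

**From now on, $Y$ denotes $\ell^2$ with the norm (4) obtained from $\|\cdot\|_0=q^{1/2}$ and $r=3/2$.**

Let $J=\nabla(\frac12\|\cdot\|^2)$ be the duality mapping of $Y$, where gradients refer to $\langle\cdot,\cdot\rangle$. By uniform smoothness, $J$ is uniformly continuous on bounded sets. With $\theta(t)=|t|^{1/2}\operatorname{sgn}t$, we have for $z\ne0$
$$\|z\|^{-1/2}Jz=\tfrac12q(z)^{-1/4}\nabla q(z)+\sum_j\mu_j\theta(f_j(z))f_j.\tag{8}$$

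**Lemma 3.3** *Let $E$ be a plane in $Y$. If $\langle Jz,h\rangle=0$ for all $z\in E$, then $h=0$.*

*Proof* Let $u,v$ be a basis of $E$, and take $s_j$ as in Lemma 3.1(ii). Pair (8) with $h$ at $z=u+(s_j+t)v$ and at $z=u+s_jv$. Subtract, divide by $t^{1/2}$, and let $t\downarrow0$.

The first term on the right of (8) is locally Lipschitz, so it contributes nothing. Since $|\theta(a+b)-\theta(a)|\le2|b|^{1/2}$, dominated convergence applies to the series, and only the index $j$ survives. We get $\mu_j\theta(f_j(v))f_j(h)=0$. Thus $f_j(h)=0$ for all large $j$, and $h=0$. □

For a closed convex set $F$ and $b\in F$, let $K_F(b)$ be the tangent cone, that is, the closure of $\bigcup_{s>0}(F-b)/s$.

**Lemma 3.4** *Let $F\subset\ell^2$ be closed and convex with $\dim F\ge3$, and let $x\notin F$. There is $b\in F$ such that $K_F(b)$ contains a plane but does not contain $x-b$.*

*Proof* We may assume that $x=0$. Let $c$ be the barycenter of a three-dimensional simplex in $F$. There are a plane $E$ orthogonal to $c$ and a number $\kappa>0$ such that $c+e\in F$ for all $e\in E$ with $|e|\le\kappa$. Define the Lipschitz mapping $G=P_EP_F:E\to E$.

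For nonzero $e\in E$, put $a=c+\kappa e/|e|$. The inequality $\langle e-P_Fe,a-P_Fe\rangle\le0$ gives
$$\langle Ge,e\rangle\ge\kappa|e|+|P_Fe|^2-\langle P_Fe,a\rangle\ge\kappa|e|-B,\qquad B=\tfrac14(|c|^2+\kappa^2).$$
Put $R=2B/\kappa$. If $v\in E$ and $|v|\le\kappa/2$, then $\langle Ge-v,e\rangle\ge0$ on the circle $|e|=R$. By Brouwer's theorem, $Ge=v$ for some $e$ with $|e|\le R$.

By Rademacher's theorem for Hilbert-valued mappings, $P_F|_E$ is differentiable outside a null set. The image of this set under $G$ is null. By the area formula, so is the image of the set where $\det DG=0$. We can therefore choose $v$, and a corresponding $e$ with $|e|\le R$, such that $R|v|<\inf_{a\in F}|a|^2$ and $P_F|_E$ has a derivative of rank two at $e$.

Let $b=P_Fe$. The range of this derivative is a plane contained in $K_F(b)$. Every $h\in K_F(b)$ satisfies $\langle e-b,h\rangle\le0$, whereas
$$\langle e-b,-b\rangle=|b|^2-\langle e,v\rangle>0 .$$
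Hence $-b\notin K_F(b)$. □

**Lemma 3.5** *Let $C\subset Y$ be closed and convex, and let $S:C\to C$ be nonexpansive. If $\dim\operatorname{Fix}(S)\ge3$, then $S=I$.*

*Proof* Put $F=\operatorname{Fix}(S)$ and suppose that $x\in C\setminus F$. Take $b$ and a plane $E\subset K_F(b)$ from Lemma 3.4, and put $h=x-b$.

For $0<s\le1$, the set
$$\{y\in C:\|y-a\|\le\|b+sh-a\|\text{ for all }a\in F\}$$
contains $b+sh$ and is bounded, closed, convex and invariant under $S$. So it contains a fixed point $b+sh_s$. Then $h_s\in K_F(b)$ and
$$\|h_s-z\|\le\|h-z\|\qquad\text{for all } z\in(F-b)/s .$$
In particular, $\|h_s\|\le\|h\|$. The sets $(F-b)/s$ increase as $s\downarrow0$. Hence a weak cluster point $h'$ of $h_s$ as $s\downarrow 0$ belongs to $K_F(b)$ and satisfies $\|h'-z\|\le\|h-z\|$ for all $z\in K_F(b)$.

It follows that $\|z+th'\|\le\|z+th\|$ for all $z\in E$ and all real $t$. Differentiating the squares at $t=0$ gives $\langle Jz,h-h'\rangle=0$ for $z\in E$. By Lemma 3.3, $h=h'\in K_F(b)$, contrary to the choice of $b$. □

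Positivity enters through the next lemma. For $\alpha^2+\beta^2=1$, put
$$\Lambda(\alpha,\beta)=\eta\big[g(\alpha|\alpha|+\beta|\beta|)-(\alpha+\beta)g(1)\big],$$
and let $\mathcal L$ be the linear span of these vectors.

**Lemma 3.6**

(i) *If $z_n\rightharpoonup0$ in $Y$, then $\|z_n\|-|z_n|\to0$.*

(ii) *Suppose that $a_n,b_n\rightharpoonup0$, $|a_n|,|b_n|\to1$ and $\langle a_n,b_n\rangle\to0$. Suppose also that $a_n,b_n\ge-y$ coordinatewise for a fixed $y\in\ell^2_+$. Then, for $\alpha^2+\beta^2=1$, we have $\|\alpha a_n+\beta b_n\|\to1$ and*
$$J(\alpha a_n+\beta b_n)-\alpha Ja_n-\beta Jb_n\to\Lambda(\alpha,\beta)\quad\text{in norm}.$$

(iii) *$\mathcal L$ is dense in $\ell^2$.*

*Proof* Let $z_n\rightharpoonup0$. The sets $g([-1,1])$ and $g'([-1,1])$ are compact, so $\langle g(t),z_n\rangle$ and $\langle g'(t),z_n\rangle$ tend to zero uniformly in $t$. The series in (4) and (8), evaluated at $z_n$, also tend to zero. This proves (i). If moreover $|z_n|\to1$ and $\tau(z_n)\to t$, then (7) and (8) give
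$$Jz_n-z_n\to\eta g(t)\quad\text{in norm}.\tag{9}$$

In (ii), the negative parts of $a_n$ and $b_n$ tend to zero in norm by dominated convergence. Also $|a_n^+\wedge b_n^+|^2\le\langle a_n^+,b_n^+\rangle\to0$. So, up to errors tending to zero in norm, $a_n$ and $b_n$ are nonnegative and disjointly supported. Hence
$$|\alpha a_n+\beta b_n|\to1,\qquad\tau(\alpha a_n+\beta b_n)\to\alpha|\alpha|+\beta|\beta|.$$
Now apply (i) and (9) to $\alpha a_n+\beta b_n$, $a_n$ and $b_n$.

For (iii), the choice $\alpha=\beta=1/\sqrt2$ shows that $g(1)\in\mathcal L$. Then $g(t)\in\mathcal L$ for every $t\in[-1,1]$. If $h$ is orthogonal to $\mathcal L$, the power series $\sum_kh_k(t/2)^{2k+1}$ vanishes on $[-1,1]$, so $h=0$. □

We now combine the two perturbations.

**Lemma 3.7** *Let $C\subset\ell^2_+$ be closed and convex, let $S:C\to C$ be nonexpansive in $Y$, and let $w\in\operatorname{Fix}(S)$. Suppose that there are $u_n\in C$ and $\rho>0$ such that, for every fixed $m\ge0$,*
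$$S^mu_n\rightharpoonup w\quad\text{and}\quad\|S^mu_n-w\|\to\rho\qquad(n\to\infty).$$
*Then $S=I$.*

*Proof* Suppose that $S\ne I$. By Lemma 3.5, the space $V=\operatorname{span}(\operatorname{Fix}(S)-w)$ is finite-dimensional. Since $u_n-w$ tends to zero weakly but not in norm, there is $u\in C$ with $h=u-w\notin V$. By Lemma 3.6(iii), the elements of $\mathcal L$ induce all linear functionals on $V+\mathbb Rh$. So there is $\Lambda\in\mathcal L$ such that
$$\Lambda\perp V,\qquad\langle\Lambda,h\rangle=1.\tag{10}$$
We shall find a fixed point $w'$ with $\langle\Lambda,w'-w\rangle>0$. Lemma 2.1 will be applied to the intersection of $C$ with a closed ball about $w$ that contains $u$ and all $u_n$.

*Step 1: triangles on which $S^m$ is almost affine.* For each $n$ choose $n'\ge n$ such that
$$|\langle S^mu_n-w,\,S^mu_{n'}-w\rangle|\le1/n\qquad(0\le m\le n).$$
Put $\kappa=\rho/4$ and
$$a_n^m=\frac{S^mu_n-w}{\rho},\qquad b_n^m=\frac{S^mu_{n'}-w}{\rho},\qquad c_n^m=w+\kappa(a_n^m+b_n^m).$$
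For each $m$, Lemma 3.6(ii) applies to $a_n^m,b_n^m$ with $y=w/\rho$. In particular, the sides of the triangle $w,S^mu_n,S^mu_{n'}$ tend to $\rho,\rho,\sqrt2\rho$, independently of $m$.

Fix $\alpha,\beta$ with $\alpha^2+\beta^2=1$, and put $z_n^m=\alpha a_n^m+\beta b_n^m$. The points $c_n^0\pm\kappa z_n^0$ are convex combinations of $w,u_n,u_{n'}$. By Lemma 2.1(iii),
$$S^m(c_n^0\pm\kappa z_n^0)-(c_n^m\pm\kappa z_n^m)\to0\qquad(n\to\infty).\tag{11}$$

*Step 2: a perturbation in the direction $h$.* For $0<s\le1/2$, put
$$v_n=c_n^0+sh=(\tfrac12-s)w+\tfrac14u_n+\tfrac14u_{n'}+su\in C,\qquad d_n^m=S^mv_n-c_n^m.$$
Nonexpansiveness and (11) give, for both signs,
$$\|\kappa z_n^m\pm d_n^m\|\le\|\kappa z_n^0\pm sh\|+o(1).$$
By convexity and the uniform continuity of $J$ on bounded sets,
$$\tfrac12\|\kappa z_n^m\pm d_n^m\|^2\ge\tfrac12\kappa^2\|z_n^m\|^2\pm\kappa\langle Jz_n^m,d_n^m\rangle,$$
$$\tfrac12\|\kappa z_n^0\pm sh\|^2\le\tfrac12\kappa^2\|z_n^0\|^2\pm\kappa s\langle Jz_n^0,h\rangle+\kappa s\,\omega(s).$$
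Here $\omega(s)\to0$ as $s\downarrow0$, and $\omega$ does not depend on $m,n,\alpha,\beta$. Since $\|z_n^m\|\to1$ for every $m$, we obtain
$$\limsup_n\big|\langle Jz_n^m,d_n^m\rangle-s\langle Jz_n^0,h\rangle\big|\le s\,\omega(s).\tag{12}$$

By Lemma 3.6(ii), there are finitely many numbers $\lambda_i$ and unit vectors $(\alpha_i,\beta_i)$, depending only on $\Lambda$, such that
$$\sum_i\lambda_iJ(\alpha_ia_n^m+\beta_ib_n^m)\to\Lambda\quad\text{in norm, for every } m.$$
Taking this linear combination in (12), and using (10) and $c_n^m\rightharpoonup w$, we get
$$\limsup_n\big|\langle\Lambda,S^mv_n-w\rangle-s\big|\le s\,\omega(s)\sum_i|\lambda_i|.$$
Fix $s$ so small that the right side is less than $s/2$. This choice does not depend on $m$.

*Step 3: a new fixed point.* For each $N$, choose $n(N)$ such that $\langle\Lambda,S^mv_{n(N)}-w\rangle\ge s/2$ for $0\le m<N$. The means
$$p_N=\frac1N\sum_{m=0}^{N-1}S^mv_{n(N)}$$
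are bounded and satisfy $\langle\Lambda,p_N-w\rangle\ge s/2$. By Lemma 2.1(iv), $Sp_N-p_N\to0$. By Lemma 2.1(ii), a weak subsequential limit $w'$ of $\{p_N\}$ is a fixed point. It satisfies $\langle\Lambda,w'-w\rangle\ge s/2$, which contradicts (10). □

## 4 Main results

The first perturbation alone gives weak convergence on arbitrary closed convex sets, with no assumption of asymptotic regularity.

**Theorem 4.1** *Let $(X,\|\cdot\|_0)$ be a separable uniformly convex Banach space with modulus of smoothness of power type, and give $X$ the norm (4). Let $C\subset X$ be closed and convex, and let $T:C\to C$ be nonexpansive in this norm and have a fixed point. Then, for every $x\in C$, the sequence $\{T^{2n}x\}$ converges weakly to a fixed point of $T^2$.*

*Proof* We may assume that $T0=0$. For any free ultrafilter, take $U$ and $\xi_k$ from Lemma 2.3. Lemma 3.2 gives $WU^2=W$ on $Z$, so $W\xi_2=W\xi_0$. As the ultrafilter is arbitrary, $T^{n+2}x-T^nx\rightharpoonup0$.

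Put $S=T^2$. For each fixed $N$, it follows that
$$\frac1N\sum_{m=0}^{N-1}S^{n+m}x-S^nx\rightharpoonup0\qquad(n\to\infty).$$
Together with Lemma 2.1(v), this shows that $\{S^nx\}$ converges weakly to a fixed point of $S$. □

**Theorem 4.2** *For every $\varepsilon>0$ there is a uniformly convex and uniformly smooth norm on $\ell^2$ with*
$$(1-\varepsilon)|x|\le\|x\|\le(1+\varepsilon)|x|$$
*that has the following property. Let $C$ be any closed convex subset of $\ell^2_+$, and let $T:C\to C$ be nonexpansive in this norm.*

(i) *If $T$ has a fixed point, then $\{T^{2n}x\}$ converges in norm for every $x\in C$.*

(ii) *If $T\ne I$, then every bounded sequence $\{u_n\}\subset C$ with $u_n-Tu_n\to0$ has a subsequence converging in norm to a fixed point of $T$.*

*Proof* Take the norm of $Y$, with $\eta$ and $\delta$ small enough.

(i) Put $S=T^2$ and $u_n=S^nx$. By Theorem 4.1, $u_n\rightharpoonup w\in\operatorname{Fix}(S)$. The distances $\|u_n-w\|$ decrease to some $\rho$. If $\rho>0$, Lemma 3.7 gives $S=I$. But then $u_n=x=w$, a contradiction. Hence $\rho=0$.

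(ii) Pass to a subsequence with $u_n\rightharpoonup w$ and $\|u_n-w\|\to\rho$. By Lemma 2.1(ii), $Tw=w$. For each $m$,
$$\|T^mu_n-u_n\|\le m\|Tu_n-u_n\|\to0.$$
If $\rho>0$, Lemma 3.7 gives $T=I$. So $\rho=0$. □

In the next two corollaries, $\ell^2$ carries the norm of Theorem 4.2.

**Corollary 4.1** *Every bounded closed convex subset of $\ell^2_+$ has the Edelstein property. In particular, so does the noncompact set $\{x\in\ell^2_+:\|x\|\le1\}$.*

*Proof* A contractive self-mapping $T$ has a fixed point $v$ by Lemma 2.1(i), and $v$ is the only fixed point of $T^2$. Thus $T^{2n}x\to v$. Since $\|T^nx-v\|$ is nonincreasing, $T^nx\to v$. □

**Corollary 4.2** *Let $C\subset\ell^2_+$ be closed and convex.*

(i) *Let $T:C\to C$ be nonexpansive with a fixed point, and let $\lambda_n\in[0,1]$ satisfy $\sum_n\lambda_n(1-\lambda_n)=\infty$. For $u_1\in C$, the Mann iterates $u_{n+1}=(1-\lambda_n)u_n+\lambda_nTu_n$ converge in norm to a fixed point of $T$.*

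(ii) *Let $A:C\to\ell^2$ have a zero, and suppose that $I-2\beta A$ is a nonexpansive self-mapping of $C$. For $0<a<2\beta$ and $u_1\in C$, the iterates $u_{n+1}=(I-aA)u_n$ converge in norm to a zero of $A$.*

(iii) *Let $\{T(t)\}_{t\ge0}$ be a strongly continuous semigroup of nonexpansive self-mappings of $C$ with a common fixed point. Then $T(t)x$ converges in norm as $t\to\infty$, for every $x\in C$.*

*Proof* (i) The case $T=I$ is trivial. Otherwise $u_n-Tu_n\to0$ by Groetsch's theorem [23], and the distance from $u_n$ to each fixed point is nonincreasing. By Theorem 4.2(ii), a subsequence converges to a fixed point. Hence the whole sequence does.

(ii) Apply (i) with $T=I-2\beta A$ and $\lambda_n=a/(2\beta)$.

(iii) For each integer $k\ge1$, the sequence $T(n/k)x=T(1/(2k))^{2n}x$ converges. Its limit does not depend on $k$, since all these sequences contain $\{T(n)x\}$. For $n/k\le t\le(n+1)/k$,
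$$\|T(t)x-T(n/k)x\|\le\sup_{0\le s\le1/k}\|T(s)x-x\|,$$
and the right side tends to zero as $k\to\infty$. □

Part (ii) is a counterpart of Theorem 1.2 for iterations that stay in $C$. It needs neither compactness of $C$, nor injectivity of $A$, nor continuity of $A^{-1}$.

The Edelstein property also occurs without compactness in a classical norm. Let $\varphi_0=1$, and let $\varphi_1,\varphi_2,\dots$ be independent random variables on $[0,1]$ that take the values $\sqrt2$ and $-1/\sqrt2$ with probabilities $1/3$ and $2/3$. For $k\ge1$, the first three moments of $\varphi_k$ are $0$, $1$ and $1/\sqrt2$.

**Theorem 4.3** *The set*
$$C=\Big\{\sum_{k\ge0}t_k\varphi_k:\ t_k\ge0,\ \sum_{k\ge0}t_k\le1\Big\}$$
*is a noncompact bounded closed convex subset of $L^4[0,1]$. It has the Edelstein property for the usual norm.*

*Proof* The $\varphi_k$ are orthonormal. Expanding fourth powers shows that, on their span, the $L^4$ norm is equivalent to the $\ell^2$ norm of the coefficients. This gives the first assertion.

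Let $T:C\to C$ be contractive, with fixed point $v=\sum v_k\varphi_k$. For $x\in C$, write
$$y_n=T^nx-v=\sum_ky_{n,k}\varphi_k.$$
Define a Banach limit on bounded real sequences by
$$M(a_n)=\lim_{N\to\mathcal U}\frac1N\sum_{k=0}^{N-1}\ \lim_{n\to\mathcal U}a_{n+k}.$$

We first claim that
$$M(|f(y_n)|)=0\qquad\text{for every } f\in(L^4)^*.\tag{13}$$
For this claim, translate $v$ to $0$ and take $U,\xi_k$ from Lemma 2.3. Let $\zeta=[z_n]$ be a finite convex combination of the $\xi_k$, and let $d>\|U^m\zeta-\zeta\|$. Then $W\zeta$ lies in the closed convex hull of those $z_n$ for which $\|T^mz_n-z_n\|<d$. By Lemma 2.1(iii),
$$\|T^mW\zeta-W\zeta\|\le d+\gamma^{-1}(2d).$$
By continuity, this implication extends to all $\zeta\in\overline{\operatorname{conv}}\{\xi_k\}$.

Take $\zeta$ from Lemma 2.2 with $\xi=\xi_0$. For each $k$, the point $z=WU^k\zeta$ then satisfies $\inf_{m\ge1}\|T^mz-z\|=0$. If $z\ne0$, contractivity would give $\|T^mz-z\|\ge\|z\|-\|Tz\|>0$ for all $m\ge1$. So $WU^k\zeta=0$, and $W\xi_k=WU^k(\xi_0-\zeta)$. Lemma 2.2, applied to the functional $fW$, now gives (13).

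Suppose that the nonincreasing sequence $\|y_n\|$ does not tend to zero. Then $\sum_ky_{n,k}^2\ge c$ for some $c>0$ and all $n$. Since $|y_{n,k}|\le1$ and $\sum_k|y_{n,k}|\le2$, we have
$$\sum_k|y_{n,k}|\ge c,\qquad\sum_k|y_{n,k}|^3\ge c^2/2,$$
the latter by the Cauchy–Schwarz inequality.

By (13), $M(|y_{n,k}|)=0$ for each $k$. As $y_{n,k}\ge-v_k$ and $\sum v_k<\infty$, it follows that $M(\sum_ky_{n,k}^-)=0$. Consequently,
$$1-\sum_kv_k\ge M\Big(\sum_ky_{n,k}\Big)\ge c,$$
so $v+s\varphi_0\in C$ for $0\le s\le c$. Moreover,
$$\int y_n^3=y_{n,0}^3+3y_{n,0}\sum_{k\ge1}y_{n,k}^2+\frac1{\sqrt2}\sum_{k\ge1}y_{n,k}^3,$$
and hence $M(\int y_n^3)\ge c^2/(2\sqrt2)$.

The function $R(z)=M(\|T^nx-z\|^4)$ is convex and continuous on $C$, and $R(Tz)\le R(z)$. Its minimizers form a nonempty closed convex invariant set. This set contains a fixed point, so $v$ minimizes $R$. But
$$R(v+s\varphi_0)=R(v)-4s\,M\Big(\int y_n^3\Big)+O(s^2)<R(v)$$
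for small $s>0$. This contradiction shows that $T^nx\to v$. □

Finally, we show that no such set exists for the Hilbert norm. The proof uses Kirszbraun's extension theorem, as in Genel and Lindenstrauss [5].

**Theorem 4.4** *A bounded closed convex subset of $(\ell^2,|\cdot|)$ has the Edelstein property if and only if it is compact.*

*Proof* One direction is Theorem 1.1. Suppose that $C$ is not compact. After a translation, $C$ contains $0$ and a weakly null sequence whose norms are at least $2\rho>0$. Let $D$ be the diagonal operator with entries $1-2^{-k-1}$. It is contractive, and $I-D$ is compact.

Put $\delta_k=\rho^22^{-k-4}$. By passing to a subsequence and shrinking its terms towards $0$, we obtain $x_k\in C$, $k\ge1$, such that
$$|x_k|^2=\rho^2(1+2^{-k}),\qquad|x_k|^2-|Dx_k|^2\le\delta_k,$$
$$|\langle x_k,x_l\rangle|\le\delta_k,\qquad|\langle Dx_k,Dx_l\rangle|\le\delta_k\qquad(l>k).$$
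Then $|Dx_k|^2-|x_{k+1}|^2\ge7\delta_k$. For $l>k$, it follows that
$$|Dx_k-Dx_l|^2-|x_{k+1}-x_{l+1}|^2\ge7\delta_k-2\delta_k-2\delta_{k+1}>0.$$
By Kirszbraun's theorem, there is a nonexpansive $Q:\ell^2\to\ell^2$ with $Q0=0$ and $QDx_k=x_{k+1}$. The mapping $T=P_CQD$ is contractive on $C$ and fixes $0$, but $|T^kx_1|=|x_{k+1}|\ge\rho$ for all $k$. □

**Remark 4.1** The even iterates in Theorem 4.2(i) cannot be replaced by all iterates. If $e\in\ell^2_+$ and $\|e\|=1$, then $Tx=(1-\|x\|)^+e$ is nonexpansive on $\ell^2_+$, fixes $e/2$, and interchanges $0$ and $e$.

**Remark 4.2** Nonexpansiveness in Theorem 4.2 refers to the new norm, and Theorem 4.4 shows that a change of norm is necessary. The inclusion $C\subset\ell^2_+$ is used only through Lemma 3.6(ii). We do not know whether the whole unit ball of some infinite-dimensional Banach space has the Edelstein property.
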